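\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\plog}{\operatorname{polylog} m}

\title{The Outcome of the Power Index Process as a Function of the Win Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the power index process of Barrett, Duffy and Nowakowski, each vertex of a graph repeatedly copies the most powerful voter in its closed neighbourhood. Power is determined by local votes, which pass when the proportion of collaborators exceeds a win condition $w\in[\frac12,1)$. We fix the graph and the initial configuration and ask for which $w$ the collaborators take over. Apart from the whole range, the possible answers are exactly the finite unions of intervals $[s,s')$ with rational endpoints less than $1$. If the endpoints have denominators at most $m$ and stay a fixed distance from $1$, then $m+m^{2/3+o(1)}$ vertices suffice, and consensus is reached for every $w$. At least $m$ vertices are needed in general. It follows that on $n$ vertices the winner can change $\left(\frac{3}{2\pi^2}+o(1)\right)n^2$ times as $w$ increases, and that this constant is best possible.
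\end{abstract}

\maketitle

\section{Introduction and Definitions}

A body that wishes to make change more difficult usually raises the majority required to pass a motion. For a single vote this has the intended effect. When votes are held repeatedly in overlapping committees, and voters copy their influential colleagues, the effect is less clear. Here we determine the possible effects on the success of the motion in the power index process, a model built by Barrett, Duffy and Nowakowski \cite{BDN} on the index of Shapley and Shubik \cite{SS}.

The authors of \cite{BDN} show that a small minority can take over a graph and that the process can have long periods. They also attach to each graph a finite \emph{win partition} of the range of required majorities, and prove that the process is the same throughout each part. We ask how the outcomes on different parts are related, and how much of the partition is needed.

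Finite sets of critical parameters also occur in the spatial games of Nowak and May \cite{NM}, which use the same kind of imitation; see Wu, Fu and Wang \cite{WFW}. For those games Epperlein and \v{S}v\'{\i}gler \cite{ES} realise every period for all generic social dilemma payoffs. In their constructions, as in those of \cite{BDN}, the graph may be chosen after the parameter. Our question requires one graph to behave in a prescribed way at all parameters. In this it resembles Saari's study of a single profile under varying positional rules \cite{Sa}, and the study by Zick, Skopalik and Elkind of voting power under a varying quota \cite{ZSE}. The answer is in the spirit of McGarvey's theorem that every tournament is a majority relation \cite{Mc}, for which the order of the number of voters needed was found by Stearns \cite{St} and by Erd\H{o}s and Moser \cite{EM}.

We first recall the process. Let $G$ be a finite simple graph. A \emph{configuration} gives each vertex a \emph{strategy}, making it a collaborator ($\sC$) or a defector ($\sD$). Fix a \emph{win condition} $w\in[\frac12,1)$. The vote at $v$ \emph{passes}, and is won by $\sC$, if the proportion of collaborators in the closed neighbourhood $N[v]$ exceeds $w$. Otherwise it is won by $\sD$. If the strategy of $v$ wins the vote at $v$, then the \emph{rank} of $v$ is the number of vertices of $N[v]$ with that strategy. Otherwise the rank of $v$ is $\infty$. The \emph{power} of $v$ is the reciprocal of its rank, so vertices of small rank are strong.

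In each round all vertices simultaneously copy the most powerful member of their closed neighbourhood, keeping their own strategy if the two strategies tie. Equivalently, $v$ changes strategy exactly when some neighbour with the opposite strategy has strictly smaller rank than every vertex of $N[v]$ that shares the strategy of $v$. We write $C_t$ for the configuration at time $t$. The initial configuration $C_0$ is \emph{collaborator dominant} if some $C_t$ has only collaborators. We define the \emph{winning set}
\[
W(G,C_0)=\left\{w\in[\tfrac12,1) : C_0 \text{ is collaborator dominant with win condition } w\right\}.
\]
A \emph{reversal} is a boundary point of the winning set that lies in $(\frac12,1)$.

For example, let $G$ be the complete graph on $n$ vertices, of which $k$ collaborate, where $n/2<k<n$. All of the votes have the same winner, and every vertex adopts the winning strategy in one round. So the winning set is $[\frac12,\frac kn)$ and there is one reversal. One might expect every winning set to be an initial interval, since raising $w$ can only weaken the collaborators and strengthen the defectors of a given configuration. However, a defector who gains allies has to share power with them, and so an early loss can help the collaborators later.

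For $m\ge2$, the fractions in $[\frac12,1)$ with denominator at most $m$ cut this range into intervals $[s,s')$, which we call the \emph{cells of order $m$}. By the classical count of Farey fractions \cite[Theorems 330 and 331]{HW} and their symmetry about $\frac12$, the number of these cells is
\begin{equation}\label{eq:farey}
\frac{3}{2\pi^2}m^2+O(m\log m).
\end{equation}

In Section \ref{sec:prelim} we note that a winning set on $n$ vertices is a union of cells of order $n$. Our main result, Theorem \ref{thm:main}, is an asymptotic converse. For fixed $d\geq 3$, \emph{every} union of cells of order $m$ inside $[\frac12,1-\frac1d)$ is the winning set of a connected graph with at most $m+m^{2/3+o(1)}$ vertices, and the defectors take over at all other win conditions. Theorem \ref{thm:top} shows that this bound fails if the cells may be arbitrarily close to $1$. As corollaries we characterise winning sets, and show that the greatest number of reversals on at most $n$ vertices is $\left(\frac{3}{2\pi^2}+o(1)\right)n^2$.

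The graph that we construct measures $w$ and then looks up the required outcome in a table. The main difficulty is its size. The measurement uses vertices of every degree from about $m/2$ to about $m$, which leaves no room for a separate table with $\Theta(m^2)$ entries. In Section \ref{sec:store} we therefore write the table in the neighbourhoods of the measuring vertices themselves. In Section \ref{sec:realise} we add $o(m)$ vertices that carry out the search and impose the result on the whole graph.

\section{Preliminary Results}\label{sec:prelim}

We begin with the restrictions on a winning set. The first part of the following lemma is a form of the win partition theorem \cite[Theorem 2.5]{BDN}; for the second, compare the proof of \cite[Theorem 2.6]{BDN}.

\begin{lemma}\label{lem:cells}
If $G$ has at most $n$ vertices, where $n\ge2$, then $W(G,C_0)$ is a union of cells of order $n$. If $C_0$ has a defector, then $W(G,C_0)$ is disjoint from $[1-\frac1n,1)$.
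\end{lemma}

\begin{proof}
The process uses $w$ only to decide whether $s>w$ for fractions $s$ with denominator at most $n$. These decisions are constant on each cell. If $w\ge1-\frac1n$, then no vote in which a defector takes part can pass. Every collaborator adjacent to a defector then has infinite rank, and so no defector ever changes strategy.
\end{proof}

Very close to unanimity, lowering the win condition cannot harm the collaborators.

\begin{theorem}\label{thm:top}
Let $G$ have at most $2k$ vertices, where $k\ge2$ is an integer. If $w\in W(G,C_0)$ and $w\ge1-\frac1k$, then $[\frac12,w]\subseteq W(G,C_0)$.
\end{theorem}

\begin{proof}
Consider the process with win condition $w$, and suppose that at some time $x$ and $y$ are adjacent defectors. The proportion of collaborators in $N[x]$ is at most $1-\frac{2}{2k}\le w$, so $x$ has finite rank. If a collaborator adjacent to $x$ has finite rank $c$, then $\frac{c}{c+1}>1-\frac1k$, and so $c\ge k$. There are then at most $k$ defectors, and the rank of $x$ is at most $c$. Thus $x$ remains a defector, as does $y$. This continues forever, contrary to $w\in W(G,C_0)$. So defectors are never adjacent.

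A defector of finite rank would therefore have rank $1$, whereas a collaborator of rank $1$ is an isolated vertex. Such a defector would keep its strategy and convert all of its neighbours. This is impossible: either it has no neighbours and defects forever, or adjacent defectors appear. Hence the vote at every defector passes at all times.

Now let $w'\le w$, and let $D_t$ and $D'_t$ be the sets of defectors at time $t$ for $w$ and $w'$. We show by induction that $D'_t\subseteq D_t$. If this holds at time $t$, then every vote that passes for $w$ at that time also passes for $w'$. So all members of $D'_t$ have infinite rank, and $D'_{t+1}\subseteq D'_t$. A vertex of $D'_t\setminus D_{t+1}$ has a neighbour that is a collaborator of finite rank for $w$, and hence also for $w'$. It therefore lies outside $D'_{t+1}$. This completes the induction, and so $D'_t$ is eventually empty.
\end{proof}

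For $m\ge4$, taking $k=m-1$ shows that the single cell $[1-\frac1{m-1},1-\frac1m)$ of order $m$ is not a winning set on fewer than $2m-1$ vertices.

\section{Encoding Results}\label{sec:store}

From now on we fix an integer $d\ge3$ and assume that $m$ is sufficiently large in terms of $d$; in particular $d\le\log m$. Let $W\subseteq[\frac12,1-\frac1d)$ be a union of cells of order $m$. We write $\plog$ for any quantity bounded by an absolute constant power of $\log m$.

For an even integer $b$, put $\beta_j=\lfloor\log_2\binom{b}{j+1}\rfloor$ for $b/2\le j<b$. If $H$ is the binary entropy function, then Stirling's formula gives
\[
\frac{2}{b^2}\sum_{j=b/2}^{b-1}\beta_j\longrightarrow 2\int_{1/2}^1H(x)\,dx=\frac1{2\ln2}=0.721\ldots\qquad\text{as } b\to\infty.
\]
Fix an even absolute constant $b$ for which the expression on the left exceeds $0.7$. Let $a$ be the least multiple of $b$ with $2a^3>m$, and put
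\[
h=a^3,\qquad B=h/b,\qquad L=\lceil\log_2h\rceil,\qquad E=(2L+1)a^2+4.
\]
Note that $2h=m+O(m^{2/3})$.

We define a graph called the \emph{assembly}. It has a \emph{sensor} $u_q$ for each integer $q$ with $h\le q<2h$. Its other vertices are \emph{electors}, of three kinds.
\begin{itemize}
\item There are $h$ \emph{ordinary} electors, listed in a fixed order. The list is cut into $a$ consecutive \emph{layers} of size $a^2$, and also into $B$ consecutive \emph{blocks} of size $b$. Each layer is arranged as an $a\times a$ array.
\item There are $a^2$ \emph{spares}.
\item There are $2L$ disjoint sets $Z_{i,e}$, for $1\le i\le L$ and $e\in\{0,1\}$, each of $2a^2$ \emph{selectors}.
\end{itemize}
Put $k_q=\lfloor q/2\rfloor$. Join $u_q$ to every spare, and to all of $Z_{i,e}$ whenever the $i$th binary digit of $q-h$ is $e$. For $1\le J\le B$, join $u_q$ to exactly
\[
\lfloor Jk_q/B\rfloor-\lfloor (J-1)k_q/B\rfloor
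\]
electors of the $J$th block. Which electors these are will be decided in Lemma \ref{lem:algorithm}. In total $u_q$ has $k_q$ ordinary neighbours.

To join the sensors to one another, write $q=h+2i+e$ with $0\le i<h/2$ and $e\in\{0,1\}$, and label $u_q$ by $(i,e)$. Join $(i,0)$ to $(i',1)$ when $i+i'\ge h/2$. On the sensors with a given $e$, place a regular graph of degree $h/2+e-1-E$, which exists because $h/2$ is even. Now $N[u_q]$ contains $h/2+i+e-E=\lceil q/2\rceil-E$ sensors, and $q-4$ vertices in all. In Section \ref{sec:realise} each sensor receives four more neighbours. Exactly two of them defect when the sensors are consulted, and all of the sensors collaborate. This explains the next definition.

A \emph{line} is a row of a layer, a column of a layer, or a set consisting of one spare or one selector. There are $O(a^2\log m)$ lines. A \emph{poll} is a set of lines, and it \emph{covers} the electors in their union. The \emph{dissent} at a sensor is two more than its number of covered neighbours. The \emph{result} of the poll is $1$ if for some $q$ the dissent at $u_q$ is less than $(1-w)q$, and is $0$ otherwise.

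A poll consults all of the sensors together. The selectors allow us to single one out.

\begin{lemma}\label{lem:poll}
Let $q$ and $j$ be integers with $h\le q<2h$ and $a^2+2\le j\le k_q+2$. Let $v$ be an ordinary elector and let $\epsilon\in\{0,1\}$. Put $\chi=1$ if $v$ is adjacent to $u_q$, and $\chi=0$ otherwise. There is a poll $\Pi(q,j,v,\epsilon)$ whose result is $1$ if and only if
\[
j-\epsilon\chi<(1-w)q .
\]
This poll does not depend on $w$ or on the choices made within blocks, and whether it contains a given line can be decided in time $\plog$.
\end{lemma}

\begin{proof}
The first $i$ layers contain exactly $\lfloor ik_q/a\rfloor$ neighbours of $u_q$. So the number of neighbours of $u_q$ in any $\ell$ cyclically consecutive layers is given by an explicit formula, and differs from $\ell k_q/a$ by less than $1$. Let $n_\ell$ be this number for the $\ell$ layers that start with the layer of $v$. We have $n_1\le j-2\le n_a$ and $n_{\ell+1}-n_\ell\le a^2$. Take the largest $\ell\le a$ with $n_\ell\le j-2$, which can be found by binary search, and put $\tau=j-2-n_\ell$. Then $0\le\tau\le a^2$.

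The poll covers the first $\tau$ spares and all selectors not adjacent to $u_q$. It also contains every row and column of the $\ell$ layers, except that the row and column through $v$ are omitted if $\epsilon=1$. This omission uncovers only $v$. The dissent at $u_q$ is thus $j-\epsilon\chi$, and
\[
\frac{j-\epsilon\chi}{q}\le\frac{\ell k_q/a+\tau+3}{q}\le\frac{\ell}{2a}+\frac{\tau+3}{h}.
\]
Any other sensor $u_{q'}$ is adjacent to at least $2a^2$ covered selectors. Its dissent, divided by $q'$, is at least
\[
\frac{\ell k_{q'}/a+\tau+2a^2}{q'}\ge\frac{\ell}{2a}+\frac{\tau+2a^2-1}{2h}\ge\frac{\ell}{2a}+\frac{\tau+3}{h},
\]
since $\tau\le a^2$ and $a^2\ge7$. The proportion of dissent is therefore least at $u_q$, and so $u_q$ determines the result.
\end{proof}

We now store $W$ in the assembly. The proof uses enumerative coding of subsets \cite{Co}, and a simple form of the search for a fraction by comparisons studied by Papadimitriou \cite{Pa} and Reiss \cite{Re}.

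\begin{lemma}\label{lem:algorithm}
The neighbours of the sensors within blocks can be chosen so that, for every $w\in[\frac12,1-\frac1d)$, a deterministic algorithm decides whether $w\in W$ in time $\plog$. The algorithm is given only $m$, $d$ and the results of the polls $\Pi(q,j,v,\epsilon)$ that it requests.
\end{lemma}

\begin{proof}
\emph{Step I: Storing the table.}
Call a pair of integers $(p,r)$ \emph{admissible} if $r/2\le p<r\le m$ and $\gcd(p,r,6)=1$. The left endpoint of each cell, in lowest terms, gives an admissible pair. The number of admissible pairs is
\[
\frac34\cdot\frac89\cdot\frac{m^2}{4}+O(m)\le\frac23h^2+O(h)<0.7h^2 .
\]
List them by $r$ and then by $p$, and form the table whose bit for $(p,r)$ records whether $p/r\in W$. The position of $(p,r)$ in the list can be computed in time $\plog$. Indeed, once the residues of both coordinates modulo $12$ are fixed, counting the pairs with denominator less than $r$ amounts to summing an arithmetic progression, and the pairs with denominator $r$ are counted by a division.

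For each $j$ with $b/2\le j<b$ there are $2B$ sensors with $\lfloor k_q/B\rfloor=j$. Such a sensor has a prescribed number, $j$ or $j+1$, of neighbours in each block. As $\binom bj\ge\binom b{j+1}\ge2^{\beta_j}$, the choice of these neighbours can record $\beta_j$ bits under a fixed code. All of these choices are independent, and together they record $2B^2\sum_j\beta_j>0.7h^2$ bits. Write the table into them, sensor by sensor and block by block. Since $b$ is constant, the sensor and block that hold a given bit are found with a bounded number of arithmetic operations. The bit is then recovered from $b$ adjacencies.

\emph{Step II: Comparing $w$ with a fraction.}
Let $\frac12<p/r<1$ with $r\le m$. If $p/r\ge1-\frac1d$, then $p/r>w$. Otherwise take a multiple $q$ of $r$ with $h\le q<2h$, which exists as $r<2h$, and put $j=q(1-p/r)$. Then $a^2+2\le q/d<j<q/2$. For any ordinary elector $v$, the result of $\Pi(q,j,v,0)$ is $1$ if and only if $p/r>w$.

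\emph{Step III: Finding the cell of $w$.}
We maintain fractions $p/r\le w<p'/r'$ with $p'r-pr'=1$ and $r,r'\le m$, starting from $1/2$ and $1/1$. While $r+r'\le m$, compare $(p+p')/(r+r')$ with $w$. If it is at most $w$, replace $p/r$ by $(p+ip')/(r+ir')$, where $i\geq 1$ is the largest integer for which this fraction is at most $w$ and $r+ir'\le m$. Otherwise replace $p'/r'$ by $(p'+ip)/(r'+ir)$, where $i\geq 1$ is the largest integer for which this fraction exceeds $w$ and $r'+ir\le m$. In either case $i$ is found by binary search.

By the maximality of $i$, successive replacements are on opposite sides. So the denominators grow at least as fast as the Fibonacci numbers, and there are $O(\log m)$ replacements. At the end, every fraction strictly between $p/r$ and $p'/r'$ has denominator at least $r+r'>m$. Thus $[p/r,p'/r')$ is the cell containing $w$, and it remains to read the bit of the table for $(p,r)$.

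\emph{Step IV: Reading an adjacency.}
Given $q$ and an ordinary elector $v$, let $j^*=\lceil(1-w)q\rceil$. Then $q/d<j^*\le k_q+1$. So $j^*$ is the least $j$ in the range of Lemma \ref{lem:poll} for which $\Pi(q,j,v,0)$ has result $0$, and it is found by binary search. Since $j^*-1<(1-w)q\le j^*$, the result of $\Pi(q,j^*,v,1)$ is $1$ if and only if $v$ is adjacent to $u_q$. Doing this $b$ times recovers the required bit.
\end{proof}

\section{Realisation Results}\label{sec:realise}

In this section we make the process run the algorithm of Lemma \ref{lem:algorithm}. Simulating circuits by voting dynamics is a familiar technique; see, for example, Moore \cite{Mo}. Here the same gates must work for all $w<1-\frac1d$, and they must give way to consensus when the computation ends.

We first put the algorithm in a convenient form. A \emph{network} is a finite acyclic digraph in which each node $x$ carries a bit $x(t)$ at each time $t\ge0$. One source $o$ is the \emph{input}; it has $o(0)=0$, and its later bits are supplied from outside. Every other node has a prescribed initial bit and is of one of two types. An \emph{OR node} carries $1$ at time $t+1$ exactly when some in-neighbour carries $1$ at time $t$. A \emph{minority node} $x$ has two in-neighbours $x'$ and $x''$, and $x(t+1)=1$ exactly when $x(t)+x'(t)+x''(t)\le1$.

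\begin{lemma}\label{lem:network}
There are a time $T$ with $1\le T\le\plog$, and a network with at most $a^2\plog$ nodes and no directed path longer than $\plog$, with the following properties. The network has distinct OR nodes $g_\sC$, $g_\sD$, and $x_\Lambda$ for each line $\Lambda$, all of out-degree zero.
\begin{enumerate}
\item[(a)] Whatever the input, $g_\sC(t)=1$ and $g_\sD(t)=0$ for all $t\ne T$.
\item[(b)] Let $w<1-\frac1d$. Suppose that for each even $t$ with $2\le t\le T-2$, the bit $o(t+2)$ is the result of the poll $\{\Lambda:x_\Lambda(t-1)=1\}$. Then $g_\sC(T)$ and $g_\sD(T)$ are both $0$ if $w\in W$, and both $1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
An OR node with no in-neighbours and initial bit $0$ is constant. An OR node with one in-neighbour is a unit \emph{delay}. To \emph{negate} a node $x$, feed it through two parallel delays with initial bit $x(0)$ into a minority node with initial bit $1-x(0)$. At time $t$ this last node carries $1-x(\max\{t-2,0\})$.

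We can also \emph{filter} $x$ at a time $s\ge1$. An OR node with no in-neighbours and initial bit $1$, followed by $s$ delays with initial bit $0$, gives a node that carries $1$ only at time $s$. Feed its negation and the negation of $x$ into an OR node with initial bit $1$, and negate that node. The resulting node carries $x(s)$ at time $s+5$, and $0$ at all other times.

We may assume that the algorithm always requests the same number $Q\le\plog$ of polls. A deterministic computation can be simulated by a Boolean circuit of size polynomial in its running time and input length \cite[Theorem 6.6 and its proof]{AB}. So for each $i\le Q$ and each line $\Lambda$ there is a circuit that decides, from the first $i-1$ results, whether $\Lambda$ belongs to the $i$th poll. Two more circuits compute the truth values of $w\in W$ and $w\notin W$ from all $Q$ results. We take each circuit to consist of at most $A\le\plog$ constants, negations and binary OR gates.

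Put $\sigma=2A+20$ and $T=(Q+1)\sigma$. Build each circuit separately, evaluating one gate every two time-steps and using paths of delays as wires. Wherever the $i$th result is needed, use a path of delays from $o$ that delivers $o(i\sigma+2)$. The circuits for the $i$th poll finish by time $(i-1)\sigma+2+2A$. Delay and filter their outputs so that they appear only at time $i\sigma-2$, and let $x_\Lambda$ be the OR of the $Q$ filtered outputs belonging to $\Lambda$. Let $g_\sD$ be a delay, with initial bit $0$, of the filtered output for $w\notin W$. Let $g_\sC$ be a delay, with initial bit $1$, of the negation of the filtered output for $w\in W$. Time both of these values to arrive at time $T$.

Part (a) follows from the filtering. Under the hypothesis of (b), induction on $i$ shows that $\{\Lambda:x_\Lambda(i\sigma-1)=1\}$ is the $i$th poll requested by the algorithm, and that $o(i\sigma+2)$ is its result. This proves (b). The circuits take their inputs only from $o$, so the network is acyclic. Each of the $O(Qa^2\log m)$ circuits uses $O(AT)$ nodes, which gives both of the stated bounds.
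\end{proof}

Add to this network a new node that always carries $0$, its negation, and a minority node $y$ with these two in-neighbours and initial bit $0$. Then $y(t)\equiv t\pmod2$. Also add an arc from $y$ to $o$; the node $o$ is still of neither type. The \emph{level} of a node is the length of a longest directed path ending there. Let $S$ be the number of nodes, $\kappa$ the greatest level, and $i_0$ the level of $y$. Put
\[
M=S+2a^2,\qquad U=dM,\qquad \lambda_i=(6+i)U,\qquad R=\lambda_{\kappa+1}+dU .
\]
Since $R\le a^2\plog$, we have $R\le h/2-E$.

We now define $G$ and $C_0$. The \emph{variable} vertices are the electors, the nodes of the network, and one new vertex called the \emph{reader}. For nodes we identify the bit $1$ with $\sD$ and the bit $0$ with $\sC$. In $C_0$ the nodes carry their initial bits, the electors collaborate and the reader defects. All other vertices are \emph{fixed}, and are classified by their strategies in $C_0$.
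\begin{itemize}
\item The \emph{fixed collaborators} are the sensors, an \emph{anchor} for each node and for each line, $a^2$ \emph{$\sC$-leaders}, $a^2$ \emph{$\sD$-sleepers}, and the vertices of a clique $K_\sC$ of order $R$.
\item The \emph{fixed defectors} are a \emph{comparator} for each minority node, $a^2$ \emph{$\sD$-leaders}, $a^2$ \emph{$\sC$-sleepers}, the vertices of a clique $K_\sD$ of order $R$, and one \emph{fuse}.
\end{itemize}
The leaders hold the fixed vertices in place during the computation; strong neighbours serve a similar purpose in \cite{BDN,ES}. An $\sX$-sleeper starts with the strategy opposite to $\sX$, and spreads $\sX$ once it has been converted. The fuse deals with the case $w\ge1-\frac1d$. Apart from the sensors and the ordinary electors there are at most $a^2\plog$ vertices, and so
\begin{equation}\label{eq:order}
|V(G)|\le m+m^{2/3}\plog\le a^4 .
\end{equation}

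In addition to the edges of the assembly and of the two cliques, we add the following.
\begin{enumerate}
\item Join the reader to $y$ and to every sensor.
\item Join each node to its anchor. Join each OR node, and also $o$, to its in-neighbours. Join the comparator of each minority node $x$ to $x$ and to both in-neighbours of $x$.
\item Join each elector of a line $\Lambda$ to $x_\Lambda$ and to the anchor of $\Lambda$. Join every elector to all of $K_\sC\cup K_\sD$.
\item Join $g_\sC$ to every $\sC$-sleeper. Join $g_\sD$ and the fuse to every $\sD$-sleeper.
\item For each strategy $\sX$, every vertex that is not an $\sX$-sleeper chooses one $\sX$-sleeper, and every fixed vertex of initial strategy $\sX$ that is not a leader chooses one $\sX$-leader. Join each vertex to its choices, if it is not joined to them already. By \eqref{eq:order} we may arrange that no vertex is chosen more than $a^2$ times.
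\end{enumerate}
Each sensor has gained four neighbours: the reader, a $\sC$-leader and one sleeper of each kind. Thus $|N[u_q]|=q$. The graph is connected, because the $\sD$-sleepers dominate it and have the common neighbour $g_\sD$.

At this stage each node, anchor, comparator, leader and sleeper, and also the fuse, has at most $M$ vertices in its closed neighbourhood. To \emph{pad} such a vertex $v$ to $(P,\sX)$ is to join it to further vertices of $K_\sX$ until $N[v]$ contains exactly $P$ fixed vertices of initial strategy $\sX$. We pad the fuse both to $(U,\sD)$ and to $((d-1)U,\sC)$, and complete $G$ by padding as follows.
\begin{center}
\begin{tabular}{l|l}
vertex & padded to\\ \hline
$g_\sD$ and the $\sD$-sleepers & $(U,\sD)$\\
$g_\sC$ and the $\sC$-sleepers & $(3U,\sC)$\\
the $\sX$-leaders & $(5U,\sX)$\\
the comparator of a node of level $i$ & $(\lambda_i,\sD)$\\
the anchor of a node $x\ne o$ of level $i$ & $(\lambda_i+1,\sC)$\\
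a node of level $i$ other than $g_\sC$ and $g_\sD$ & $(\lambda_i+3,\sD)$\\
the anchor of $o$ & $(\lambda_{i_0}+4,\sC)$\\
the anchor of a line & $(\lambda_{\kappa+1},\sC)$
\end{tabular}
\end{center}
Every value of $P$ lies between $U$ and $R$, so the padding is possible. Call a configuration \emph{intact} if every fixed vertex has its initial strategy.

\begin{lemma}\label{lem:ranks}
Let $v$ be a vertex in the table, padded to $(P,\sX)$.
\begin{enumerate}
\item[(a)] Suppose that all of $K_\sX$ has strategy $\sX$. Then between $P-M$ and $P+M$ vertices of $N[v]$ have strategy $\sX$. If $\sX=\sD$ or $w<1-\frac1d$, then $\sX$ wins the vote at $v$.
\item[(b)] Suppose that the configuration is intact and $w<1-\frac1d$. If $v$ has strategy $\sX$, then its rank is $P$ plus the number of variable vertices of $N[v]$ with strategy $\sX$. Otherwise its rank is $\infty$. In particular, leaders have rank $5U$ and sleepers have rank $\infty$.
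\item[(c)] Under the hypotheses of (b), the sensors, the electors, the reader and the vertices of $K_\sC\cup K_\sD$ have rank at least $R$. The fuse has rank $\infty$, as does the reader when it defects.
\end{enumerate}
\end{lemma}

\begin{proof}
Padding adds between $P-M$ and $P$ vertices of $K_\sX$ to a closed neighbourhood of size at most $M$. This gives the bounds in (a), and shows that strategy $\sX$ makes up a proportion at least $1-M/P\ge1-\frac1d$ of $N[v]$. Part (a) follows. So does (b), since leaders have no variable neighbours.

For (c), the closed neighbourhood of a sensor contains at least $h/2-E\ge R$ sensors. That of an elector contains both cliques, and that of a clique vertex contains its own clique. Of the $h+4$ vertices in the closed neighbourhood of the reader, $h$ are sensors, so the vote there passes. The proportion of collaborators at the fuse is exactly $1-\frac1d$, so the vote there passes too.
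\end{proof}

Call a configuration \emph{quiet} if it is intact, $g_\sC$ defects and $g_\sD$ collaborates. By Lemma \ref{lem:network}(a), $C_0$ is quiet. The next lemma shows that quiet configurations simulate the network. The minority nodes rely on the effect behind the five-vertex example of period two in \cite{BDN}: by joining one side, a vertex dilutes the power of that side.

\begin{lemma}\label{lem:quiet}
Let $w<1-\frac1d$ and let $C_t$ be quiet. Then $C_{t+1}$ is intact, and the following hold.
\begin{enumerate}
\item[(a)] Every node other than $o$ is updated by its rule in the network.
\item[(b)] The electors that defect at time $t+1$ are those covered by $\{\Lambda:x_\Lambda(t)=1\}$.
\item[(c)] Suppose that $y$ collaborates and the reader defects at time $t$. Then $o$ collaborates at time $t+1$. The reader collaborates at time $t+1$ if and only if the vote at some sensor passes at time $t$.
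\item[(d)] Suppose that $y$ defects and $o$ collaborates at time $t$. Then the reader defects at time $t+1$. The node $o$ defects at time $t+1$ if and only if the reader collaborates at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:ranks} throughout. All ranks are at least $5U$, and each fixed vertex has a leader of its own strategy, of rank $5U$, in its closed neighbourhood. So $C_{t+1}$ is intact.

(a) Let $x\ne o$ have level $i$. Its anchor has rank $\lambda_i+2-x(t)$. Apart from its anchor, its comparator and its in-neighbours, $N[x]$ contains only $x$, nodes of higher level, comparators of such nodes, and vertices of rank at least $R$. All of these have rank greater than $\lambda_i+2$, so they do not affect the update.

Suppose that $x$ is an OR node. A collaborating in-neighbour has infinite rank, and a defecting one has rank at most $\lambda_{i-1}+3+M<\lambda_i$. So $x$ defects at time $t+1$ exactly when some in-neighbour defects at time $t$.

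Suppose that $x$ is a minority node with $k$ defecting in-neighbours. It is not adjacent to its in-neighbours, and its comparator has rank $\lambda_i+k+x(t)$. If $x(t)=0$, then $x$ changes exactly when $\lambda_i+k<\lambda_i+2$, that is, when $k\le1$. If $x(t)=1$, then $x$ changes exactly when $\lambda_i+1<\lambda_i+k+1$, that is, when $k\ge1$. This is the minority rule.

(b) The anchor of a line has rank at least $\lambda_{\kappa+1}$ and less than $R$. A node $x_\Lambda$ has rank less than $\lambda_{\kappa+1}$ if it defects, and infinite rank otherwise. Every elector lies in a line, and all other vertices of its closed neighbourhood have rank at least $R$. The claim follows.

(c) The anchor of $o$ has rank at most $\lambda_{i_0}+5$. All other vertices of $N[o]\setminus\{y\}$ have rank at least $\lambda_{i_0+1}$. As $y$ has infinite rank, $o$ copies its anchor. The closed neighbourhood of the reader consists of the sensors and four vertices of infinite rank. So the reader changes exactly when some sensor has finite rank.

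(d) The variable vertices of $N[y]$ are $y$, $o$ and the reader. So $y$ has rank $\lambda_{i_0}+4$ if the reader collaborates, and $\lambda_{i_0}+5$ otherwise. The anchor of $o$ has rank $\lambda_{i_0}+5$, so $o$ changes exactly in the first case. In both cases $y$ is the only vertex of rank less than $R$ in the closed neighbourhood of the reader, and so the reader copies $y$.
\end{proof}

It remains to see how the computation ends.

\begin{lemma}\label{lem:end}
Let $C_t$ be intact.
\begin{enumerate}
\item[(a)] Suppose that $g_\sC$ defects, and that either $g_\sD$ defects or $w\ge1-\frac1d$. Then every vertex defects at time $t+2$.
\item[(b)] Suppose that $w<1-\frac1d$, and that $g_\sC$, $g_\sD$ and all in-neighbours of $g_\sD$ collaborate. Then every vertex collaborates at time $t+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sX$ be the strategy that is to take over. Every closed neighbourhood contains an $\sX$-sleeper. So it suffices to show that at time $t+1$ each $\sX$-sleeper has strategy $\sX$, and has smaller rank than every vertex with the opposite strategy.

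(a) At time $t$ every collaborator has rank at least $5U$. For $w=\frac12$ this follows from Lemma \ref{lem:ranks}, and raising $w$ cannot lower the rank of a collaborator. The $\sD$-leaders have rank $5U$ for every $w$, so all fixed defectors keep their strategy. Either $g_\sD$ is a defector of rank at most $U+M$, or $w\ge1-\frac1d$ and the fuse has rank $U$. Hence all $\sD$-sleepers defect at time $t+1$.

At that time all of $K_\sD$ still defects. By Lemma \ref{lem:ranks}(a), the $\sD$-sleepers have rank at most $U+M<3U/2$, and $g_\sD$ has infinite rank if it collaborates. Every other vertex has at least $3U$ vertices in its closed neighbourhood. Since $w\ge\frac12$, such a vertex has rank greater than $3U/2$ if it collaborates.

(b) At time $t$ the vertex $g_\sC$ has rank at most $3U+M$, and all other ranks are at least $5U$. The fixed defectors adjacent to $g_\sC$ are precisely the $\sC$-sleepers. So these become collaborators, while the leaders keep every other fixed vertex unchanged. The defectors adjacent to $g_\sD$ are vertices of $K_\sD$ or sleepers. Their ranks exceed that of the anchor of $g_\sD$, so $g_\sD$ remains a collaborator.

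At time $t+1$ both cliques have their initial strategies, and Lemma \ref{lem:ranks}(a) applies. The $\sC$-sleepers have rank at most $3U+M<4U$. Consider any defector. If it is in the table and is padded with $\sC$, then its rank is infinite. If it is in the table and is padded with $\sD$, then it is neither $g_\sD$ nor a $\sD$-sleeper, so its rank is at least $5U-M>4U$. If it is an elector or lies in $K_\sD$, then its rank is at least $R$. Otherwise it is the reader or the fuse. No fixed collaborator has changed, so the votes at these two vertices still pass, and the rank is infinite.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property. Let $d\ge3$ be an integer, let $m$ be sufficiently large in terms of $d$, and let $W\subseteq[\frac12,1-\frac1d)$ be a union of cells of order $m$. Then there are a connected graph $G$ with at most
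\[
m+m^{2/3}(\log m)^\gamma
\]
vertices and a configuration $C_0$ such that, for every $w\in[\frac12,1)$, the process reaches consensus within $(\log m)^\gamma$ rounds. All vertices collaborate if $w\in W$, and all vertices defect if $w\notin W$.
\end{theorem}

\begin{proof}
Take $G$ and $C_0$ as constructed above. The bound on the order is \eqref{eq:order}.

\emph{Case I: $w\ge1-\frac1d$.}
Here $w\notin W$. Since $C_0$ is quiet, Lemma \ref{lem:end}(a) shows that every vertex defects at time $2$.

\emph{Case II: $w<1-\frac1d$.}
By Lemmas \ref{lem:network}(a) and \ref{lem:quiet} and induction, $C_t$ is quiet for all $t<T$, the configuration $C_T$ is intact, and the nodes other than $o$ follow the network rules up to time $T$. In particular, $y$ collaborates at even times and defects at odd times. The reader defects at time $0$. Applying parts (c) and (d) of Lemma \ref{lem:quiet} alternately, we find that up to time $T$ the reader defects at even times and $o$ collaborates at odd times. We also find that, for even $t\le T-2$, we have $o(t+2)=1$ exactly when the vote at some sensor passes at time $t$.

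Let $t$ be even with $2\le t\le T-2$. By Lemma \ref{lem:quiet}(b), the electors that defect at time $t$ are those covered by the poll $\{\Lambda:x_\Lambda(t-1)=1\}$. The only other defectors in $N[u_q]$ are the reader and one $\sC$-sleeper. So the number of defectors in $N[u_q]$ is the dissent at $u_q$. As $|N[u_q]|=q$, the vote at $u_q$ passes exactly when this number is less than $(1-w)q$. Therefore $o(t+2)$ is the result of the poll, and Lemma \ref{lem:network}(b) applies.

If $w\notin W$, then $g_\sC$ and $g_\sD$ defect at time $T$. By Lemma \ref{lem:end}(a), every vertex defects at time $T+2$. If $w\in W$, then $g_\sC$ and $g_\sD$ collaborate at time $T$. So do the in-neighbours of $g_\sD$, since the network rule gives $g_\sD(T+1)=0$ by Lemma \ref{lem:network}(a). By Lemma \ref{lem:end}(b), every vertex collaborates at time $T+2$.
\end{proof}

If $W$ has a boundary point in $(\frac12,1)$ whose denominator in lowest terms is $m$, then Lemma \ref{lem:cells} shows that at least $m$ vertices are needed. So the order in Theorem \ref{thm:main} is asymptotically optimal for each such $W$.

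\begin{corollary}\label{cor:sets}
A set is the winning set of some graph and initial configuration if and only if it is $[\frac12,1)$, or it is a finite, possibly empty, union of intervals $[s,s')$ with $s$ and $s'$ rational and $\frac12\le s<s'<1$. Each such set occurs for a connected graph and a configuration that reaches consensus at every win condition.
\end{corollary}

\begin{proof}
Necessity is Lemma \ref{lem:cells}. A configuration with no defectors gives $[\frac12,1)$. For any other listed set, apply Theorem \ref{thm:main}, choosing first $d$ and then $m$ sufficiently large.
\end{proof}

\begin{corollary}\label{cor:reversals}
Over all graphs with at most $n$ vertices and all initial configurations, the greatest number of reversals is
\[
\left(\frac{3}{2\pi^2}+o(1)\right)n^2,
\]
and the number of distinct winning sets is $2^{(3/(2\pi^2)+o(1))n^2}$. Both statements remain true if the graph must be connected and consensus must be reached at every win condition.
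\end{corollary}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:cells} and \eqref{eq:farey}. For the lower bounds, fix $d\geq 3$ and put $m=n-\lceil n^{2/3}(\log n)^\gamma\rceil$. For large $n$, the number $1-\frac1d$ is an endpoint of a cell of order $m$, and at most $\sum_{r\le m}r/d\le m^2/d$ cells lie in $[1-\frac1d,1)$. So at least $\left(\frac3{2\pi^2}-\frac1d-o(1)\right)n^2$ cells lie in $[\frac12,1-\frac1d)$. By Theorem \ref{thm:main}, every union of these cells is realised on at most $n$ vertices. The union of every second cell has a reversal between each two consecutive cells. Since $d$ is arbitrary, the result follows.
\end{proof}

\section{Discussion}

The win partition of \cite{BDN} reduces the study of a graph to finitely many win conditions. Our results show that in general there is almost no further reduction. For large $n$, the outcomes on all but a vanishing proportion of the cells of order $n$ can be prescribed independently on at most $n$ vertices. The graphs that achieve this are dense and very large, and it would be interesting to know the smallest graph with a nonempty winning set that does not contain $\frac12$.

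The behaviour near unanimity is not settled. Corollary \ref{cor:sets} realises sets that come arbitrarily close to $1$, but Theorem \ref{thm:top} shows that some of them need $2m-1$ vertices. We do not know the least number of vertices that suffices for every union of cells of order $m$ that omits the last cell.

Our construction also depends heavily on having vertices of many different degrees. On a $k$-regular graph every reversal is a multiple of $\frac1{k+1}$, and the ranks can no longer be separated by padding. Determining the winning sets of regular graphs seems a natural next step.

\end{document}
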